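# Game Tree Pathology by an Induction on Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nau proved that on certain uniform game trees, deeper minimax search makes the choice of move approach a random choice. His theorem assumes independent evaluation errors, and requires the two extreme evaluations each to have probability above a threshold $w(b)$, where $b\ge2$ is the branching factor. The usual route to such results analyzes the fixed points of the polynomial $(1-(1-x)^b)^b$.

This paper gives a short, self-contained proof with the same threshold. When probabilities are written as odds, one level of the tree acts by the map $z\mapsto(1+z)^b-1$. The binomial theorem and a two-line induction then show that the odds of an extreme minimax value grow geometrically. The proof uses no calculus, gives an explicit rate of convergence, and does not need identically distributed errors.

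Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory—*trees*; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

General Terms: Theory

Additional Key Words and Phrases: Minimax, odds, pathology

## 1. *Introduction*

A game-playing program usually looks a limited number of moves ahead, estimates the positions it finds there, and backs up the estimates by minimaxing. Nau [7] showed that looking further ahead can destroy the information in the estimates. On his trees $G(m,n)$, a player in a winning position has $m$ correct moves and $n$ incorrect ones. Suppose that the evaluations are independent, and that at every node the highest and lowest evaluations each have probability at least $p$, where $p$ exceeds a threshold $w(m+n)$. Then the probability of a correct decision tends to $m/(m+n)$, which is what guessing achieves.

For example, take an evaluation function that reports only "win" or "loss," and is right with probability $2/3$, independently at each node. The theorem then applies to every $G(m,n)$ with $m+n\ge3$ (see Section 6).

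Nau's proof derives recurrences for four distribution functions and compares them with the iterates of
$$F(x)=(1-(1-x)^b)^b,\qquad b=m+n.$$
The behavior of these iterates is the main difficulty, and it is quoted from the appendix of [6]. The threshold was found independently by Baudet [3], Pearl [9], and Nau. Later work on random minimax trees also proceeds through the fixed points of $F$ or its analogues [1, 2, 4]. An extension of pathology to other trees of sufficiently large branching factor appears in [8].

The proof given here rests instead on the fact that $((1+z)^b-1)/z$ increases with $z>0$. This is an elementary case of an inequality of Moore and Shannon [5], and it can be read off from the binomial theorem. Using it once for Max and once for Min proves the theorem directly on the tree.

Sections 2 and 3 recall Nau's model. Section 4 introduces odds and the threshold, and Section 5 proves the central results. No result from the literature is used in these proofs. Section 6 contains examples, and Section 7 compares the proof with earlier ones.

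## 2. *The Model*

2.1. MINIMAXING. Two players, Max and Min, move alternately on an infinite tree in which every node has $b\ge2$ children. We call this a *$b$-ary game tree*. A node is a *Max node* or a *Min node* according to whose turn it is.

An *evaluation function* assigns a number $e(g)$ to each node $g$. Put $e_0(g)=e(g)$. Let $e_{d+1}(g)$ be the maximum of $e_d$ over the children of $g$ if $g$ is a Max node, and the minimum if $g$ is a Min node. In a *search of depth* $d\ge1$, the player moves to a child whose value $e_{d-1}$ is best for that player, breaking ties uniformly at random.

2.2. EVALUATION ERRORS. Each node has a fixed sign, "+" for a win for Max or "−" for a win for Min. In Nau's model the evaluations are independent random elements of $\{0,1,\dots,r\}$. For some probability function $f$, the value $i$ has probability $f(i)$ at a "+" node and $f(r-i)$ at a "−" node.

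The function $e$ is *symmetrically bounded by* $h$ if the least and greatest elements of the support of $f$ are $h$ and $r-h$. In that case, whatever the sign of $g$, the value $e(g)$ lies in $[h,r-h]$ and equals each endpoint with probability at least
$$p_e=\min(f(h),f(r-h))>0. \tag{2.1}$$

## 3. *The Trees $G(m,n)$*

A node is *critical* if its sign favors the player whose turn it is. A move from a critical node is *correct* if it leads to a node of the same sign. We write $D_d(g)$ for the probability that a search of depth $d$ selects a correct move at the critical node $g$.

*Definition* 3.1. For integers $m,n\ge1$, $G(m,n)$ is an $(m+n)$-ary game tree with the following signs. At a critical node, exactly $m$ children share the sign of their parent. At any other node, all children do. The root may have either sign and belong to either player.

## 4. *Preliminaries*

For an event $A$, let $\operatorname{odds}[A]=\Pr[A]/\Pr[\text{not }A]\in[0,\infty]$. Complementary events have reciprocal odds, and $1+\operatorname{odds}[A]=1/\Pr[\text{not }A]$. Hence for independent events $A_1,\dots,A_b$,
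$$1+\operatorname{odds}[A_1\cup\dots\cup A_b]=\prod_{i=1}^b\bigl(1+\operatorname{odds}[A_i]\bigr). \tag{4.1}$$
In particular, if every $A_i$ has odds at least $z$, then their union has odds at least
$$\varphi(z)=(1+z)^b-1.$$
The same holds with "at most" in both places. Since $b\ge2$, the binomial theorem shows that
$$\frac{\varphi(z)}{z}=\sum_{j=1}^{b}\binom bj z^{j-1}\quad\text{is strictly increasing for } z>0. \tag{4.2}$$

Let $w(b)\in(0,1)$ be the zero of $p-(1-p)^b$. This expression increases strictly from $-1$ to $1$ on $[0,1]$, so
$$p>w(b)\iff p>(1-p)^b. \tag{4.3}$$

THEOREM 4.1. *Let $b\ge2$ and $0<p<1$, and put*
$$t=\frac p{1-p},\qquad s=\frac1{\varphi(t)},\qquad c=\frac1{t\,\varphi(s)}. \tag{4.4}$$
*Then $c-1$ has the same sign as $p-w(b)$.*

PROOF. The numbers $t$ and $s$ are the odds corresponding to the probabilities $p$ and $(1-p)^b$, so $t-s$ has the sign of $p-w(b)$. Now apply (4.2) to
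$$c=\frac{\varphi(t)/t}{\varphi(s)/s}.\qquad\square$$

Nau defines his threshold as the root of $F(p)=p$ in $(0,1)$. The two definitions agree: the odds corresponding to $F(p)$ are $1/\varphi(s)=ct$, so $F(p)=p$ exactly when $c=1$, that is, when $p=w(b)$.

## 5. *The Central Results*

The first theorem says that the player who moves last in the search almost always obtains the extreme value that he prefers.

THEOREM 5.1. *On a $b$-ary game tree with $b\ge2$, let the evaluations be independent and lie in an interval $[h,h']$. Suppose that each evaluation equals each endpoint with probability at least $p$, where $w(b)<p<1$. Let $t$ and $c>1$ be given by (4.4), and put*
$$L_d(g)=\begin{cases}h'&\text{if $g$ is a Min node and $d$ is even, or a Max node and $d$ is odd,}\\ h&\text{otherwise.}\end{cases}$$
*Then for every node $g$ and every $d\ge0$,*
$$\Pr[e_d(g)\ne L_d(g)]\le\frac1{1+t\,c^{\lfloor d/2\rfloor}}. \tag{5.1}$$

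PROOF. Negating the evaluations and exchanging the players preserves the hypotheses, so it suffices to treat the first case in the definition of $L_d(g)$. We show by induction on $k$ that
$$\operatorname{odds}[e_{2k}(g)=h']\ge c^kt\qquad\text{at every Min node } g. \tag{5.2}$$
For $k=0$ this is the hypothesis. Assume it for $k$.

A Max node has value $h'$ exactly when some child has value $h'$. A Min node has a value other than $h'$ exactly when some child does. Each of these events is a union of $b$ independent events, because the subtrees of the children are disjoint. Applying (4.1) and then (4.2) to each in turn gives
$$\begin{aligned}
\operatorname{odds}[e_{2k+1}(g)=h']&\ \ge\ \varphi(c^kt)\ \ge\ c^k\varphi(t)\ =\ c^k/s&&\text{at every Max node},\\
\operatorname{odds}[e_{2k+2}(g)\ne h']&\ \le\ \varphi(s/c^k)\ \le\ \varphi(s)/c^k\ =\ 1/(c^{k+1}t)&&\text{at every Min node}.
\end{aligned}$$
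The second line is (5.2) for $k+1$, which completes the induction.

For even $d$, (5.1) restates (5.2). For odd $d$, it follows from the first line, since $\varphi(t)\ge t$. $\square$

THEOREM 5.2. *Under the hypotheses of Theorem 5.1, let $g$ be a critical node with exactly $m$ correct moves. Then for every $d\ge1$,*
$$\left|D_d(g)-\frac mb\right|\le\frac b{1+t\,c^{\lfloor (d-1)/2\rfloor}}. \tag{5.3}$$

PROOF. Let $E$ be the event that all children of $g$ have the same value $e_{d-1}$. The children all have the same $L_{d-1}$, so by (5.1) and the union bound, $\Pr[\text{not }E]$ is at most the right side of (5.3). On $E$ the move is chosen uniformly, and is correct with probability $m/b$. Hence $|D_d(g)-m/b|\le\Pr[\text{not }E]$. $\square$

The following statement comprises all the central results of [7], namely its Theorems 5.1 and 5.2 and their corollaries.

COROLLARY 5.2.1 (Nau). *Let $e$ be an evaluation function on $G(m,n)$ as in Section 2.2, symmetrically bounded by $h$. If $\min(f(h),f(r-h))>w(m+n)$, then the following hold.*

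(1) *As $k\to\infty$, $\Pr[e_{2k}(g)=h]\to1$ at Max nodes and $\Pr[e_{2k}(g)=r-h]\to1$ at Min nodes.*

(2) *The same holds for $e_{2k+1}$, with $h$ and $r-h$ exchanged.*

(3) *As $d\to\infty$, $D_d(g)\to m/(m+n)$ at every critical node.*

*For each fixed $f$ that makes $e$ symmetrically bounded, the condition on $w(m+n)$ holds for all but finitely many pairs $(m,n)$.*

PROOF. By (2.1), Theorems 5.1 and 5.2 apply with $b=m+n$, $h'=r-h$, and any $p$ strictly between $w(b)$ and $p_e$. Their bounds tend to $0$ because $c>1$. The last assertion follows from (4.3), since $(1-p_e)^{m+n}\to0$ as $m+n\to\infty$. $\square$

## 6. *Examples*

6.1. EXPLICIT CONSTANTS. For the example in Section 1 we have $r=1$, $f(0)=1/3$, and $f(1)=2/3$, so we may take $p=1/3$. Since $(2/3)^3<1/3$, the theorems apply whenever $m+n\ge3$. For $m+n=4$ the constants are $t=1/2$, $s=16/65$, and $c\approx1.417$.

More generally, when $p_e<1$, (4.3) turns the condition of Corollary 5.2.1 into
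$$m+n>\frac{\ln p_e}{\ln(1-p_e)}.$$
The function called $e_6$ in [7, Table IV] has $p_e=1/13$, for which this reads $m+n\ge33$.

6.2. AT THE THRESHOLD. Let $w=w(b)$, which is less than $1/2$ by (4.3). Take $r=2$, $f(0)=f(2)=w$, and $f(1)=1-2w$. With $p=w$ we have $c=1$, and every inequality in the induction is an equality. Thus $\Pr[e_{2k}(g)=2]=w$ at Min nodes for all $k$, so the convergence in Theorem 5.1 can fail at $p=w(b)$. This example concerns the minimax values only. We do not claim that the threshold is necessary for $D_d(g)\to m/(m+n)$.

## 7. *Discussion and Conclusions*

7.1. COMPARISON WITH NAU'S PROOF. Two ideas are retained from [7]. One is to bound the "+" and "−" nodes by the smaller of their two probabilities. The other is to explain pathology by ties among the children.

The rest of that proof is no longer needed. This includes the four node types, their recurrences, the auxiliary comparison sequences, and the two theorems imported from [6]. It also includes the explicit formula for the probability of a correct decision and the continuity argument applied to it.

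7.2. COMPARISON WITH THE FIXED POINT METHOD. Nau's proof can be shortened by comparing with identically distributed leaves and quoting Pearl's theorem [9] (see [4, Theorem 1.1]). That theorem, however, contains the difficulty. The shortest complete argument of this kind known to us has four steps.

(1) Bound the probabilities on the tree by iterates of $F$.

(2) Compute $F'(x)=b^2(u-u^{b+1})^{b-1}$, where $u=1-x$. Show that this is unimodal, and deduce from Rolle's theorem that $0$, $w(b)$, and $1$ are the only fixed points in $[0,1]$.

(3) Use $F'(1)=0$ to find the sign of $F(x)-x$ on $(w(b),1)$.

(4) Show that the iterates converge monotonically, and identify their limit by continuity.

For $b=2$ the fixed points can be found explicitly, as in [2, Theorem 1]. The present proof consists of an induction like that in step (1), together with the observation (4.2). Steps (2)–(4) disappear for every $b$, and the induction itself supplies a bound at each finite depth. We have not tried to make this bound optimal.

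7.3. THE MOORE–SHANNON INEQUALITY. The closest precedent known to us for the use of odds is [5]. Let $H(x)$ be the probability that a two-terminal network conducts when its contacts close independently with probability $x$. Moore and Shannon showed that
$$x(1-x)H'(x)>H(x)(1-H(x))\qquad(0<x<1),$$
unless $H$ is constant or the identity. Equivalently, the ratio of output odds to input odds is strictly increasing.

Applied to $H=F$, this would also give geometric growth of the odds, but the inequality would then have to be proved for $F$. Statement (4.2) is the case of $b$ contacts in parallel, where the ratio is a polynomial in the input odds with positive coefficients.

7.4. CONCLUSION. The theorem is Nau's, and the monotonicity of odds ratios is classical. The contribution here is the observation that the one-level case (4.2), applied alternately to an event and its complement, already proves the whole theorem with its original threshold.

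## *Glossary*

| Symbol | Meaning |
|---|---|
| $b$ | branching factor, equal to $m+n$ on $G(m,n)$ |
| $c$ | guaranteed growth factor of the odds over two levels (eq. (4.4)) |
| $D_d(g)$ | probability of a correct decision at $g$ with search depth $d$ (Section 3) |
| $e_d(g)$ | depth $d$ minimax value of $g$ (Section 2.1) |
| $L_d(g)$ | extreme value preferred by the player who moves last (Theorem 5.1) |
| $p_e$ | smaller of the probabilities of the two extreme evaluations (eq. (2.1)) |
| $s$, $t$ | odds corresponding to $(1-p)^b$ and $p$, respectively (eq. (4.4)) |
| $w(b)$ | solution of $p=(1-p)^b$ in $(0,1)$ (Section 4) |
| $\varphi(z)$ | odds of a union of $b$ independent events, each of odds $z$ (Section 4) |

## REFERENCES

(The accounts of [3, 6, 9] follow [4, 7], and that of [8] follows its abstract. The inequality of [5] is quoted from memory.)

1. ALI KHAN, T., DEVROYE, L., AND NEININGER, R. A limit law for the root value of minimax trees. *Electron. Commun. Probab. 10* (2005), 273–281.
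2. ARIELI, I., AND BABICHENKO, Y. Random extensive form games and its application to bargaining. arXiv:1509.02337, 2015.
3. BAUDET, G.M. On the branching factor of the alpha–beta pruning algorithm. *Artif. Intell. 10* (1978), 173–199.
4. MARTIN, J.B., AND STASIŃSKI, R. Minimax functions on Galton–Watson trees. arXiv:1806.07838, 2018.
5. MOORE, E.F., AND SHANNON, C.E. Reliable circuits using less reliable relays. *J. Franklin Inst. 262* (1956), 191–208, 281–297.
6. NAU, D.S. The last player theorem. *Artif. Intell. 18* (1982), 53–65.
7. NAU, D.S. Decision quality as a function of search depth on game trees. *J. ACM 30*, 4 (1983), 687–708.
8. NAU, D.S. Pathology on game trees revisited, and an alternative to minimaxing. *Artif. Intell. 21* (1983), 221–244.
9. PEARL, J. Asymptotic properties of minimax trees and game-searching procedures. *Artif. Intell. 14* (1980), 113–138.
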